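# Key Relaying versus Coding in Undirected Quantum Key Distribution Networks with Finite Link Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single session in an undirected trusted-node Quantum Key Distribution (QKD) network with finite key rates and finite classical capacities. A passive eavesdropper reads every classical link. The Tandem Queue Decomposition (TQD) policy of Akhtar et al. is throughput-optimal if each key must be spent on the link that generated it. We ask what is gained by spending keys elsewhere. XOR key relaying, with keys and transmissions routed separately, can beat TQD by an arbitrary factor, and we determine how far it can in turn fall below the information-theoretic capacity. Let $h\ge2$ bound the number of nodes incident to a link whose key rate exceeds its classical capacity. For unicast, the worst-case loss is $h^{1/2-o(1)}$. It is always $O(\sqrt h)$, and a perfectly secret protocol built from a Reed–Muller code nearly attains this factor, even when the classical links form a tree. For broadcast, the worst-case loss is $\Theta(\log h)$, where the lower bound uses a recent theorem of Cao. For multicast with $k$ terminals, the loss is $O(\sqrt h\log^2k)$. A polynomial-time online policy meets all of these upper bounds without knowing the arrival rate or the key rates.

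**Index Terms.** Quantum key distribution, key relay, network coding, Reed–Muller codes, network algorithms.

## I. Introduction

A link $e$ of a trusted-node QKD network supplies two resources: secret keys at rate $\eta_e$ and classical transmissions at rate $\gamma_e$. Akhtar, Krishnakumar, Vishnu and Sinha [1] studied policies that encrypt a packet with a key of $e$ whenever it crosses $e$. For these policies the link has effective capacity $\min(\gamma_e,\eta_e)$, and their TQD policy achieves the resulting region.

The minimum leaves some of the more plentiful resource idle. Yet a ciphertext may take any path to the other holder of its key. An intermediate node need not even receive the packet, since it can announce the XOR of two keys instead. Such announcements can be added together on their way to the destination. We call the resulting schemes *relay policies*. Our question is: **once keys and transmissions are routed separately, is the secure capacity still a routing problem?**

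One might expect so, because it is when either resource is ignored. With free public discussion, packing paths or spanning trees of keys is optimal for unicast or broadcast, respectively [3], [4]. Without secrecy, coding gains nothing for a single unicast or broadcast in an undirected network [8]. We show that with both constraints, coding can gain a polynomial factor for a single unicast.

*Related work.* TQD builds on the Universal Max-Weight policy [2]. Kato, Fujiwara and Tsurumaru [5] study XOR relaying and its generalizations with free public channels. Chan, Mukherjee, Kashyap and Zhou [6] bound the key rate when each user's public discussion is limited, and Chan [7] treats hypergraphical sources under a limit on the total discussion. In those models everyone hears every announcement, so announcements are neither routed nor merged in transit. Our Lemma 1 adapts [6, Theorem 4.1] to networks.

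In undirected networks without keys, coding can beat routing for multiple unicasts [9]. Cao [10] showed that the worst-case gain is logarithmic in the number of sessions. Braverman and He [11] proved that the gain is $O(\log n)$ on $n$ nodes for any number of multicast sessions. They also introduced the use of locally decodable codes to construct coding gaps, an idea that we apply in a different construction. Our arguments are also related to the random instances and two-stage rounding used for the label cut problem [12].

*Our contributions.* Call a link a *surplus link* if $\eta_e>\gamma_e$, and call its endpoints *surplus nodes*. Without surplus links, TQD is already optimal for unicast and broadcast, by [3], [4]. For one session in an undirected network with at most $h$ surplus nodes, we obtain the following worst-case ratios of the secure capacity to the best relay rate.

| Traffic | Lower bound | Upper bound |
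|---|---|---|
| Unicast | $\sqrt h\;2^{-O(\sqrt{\log h\log\log h})}$ | $O(\sqrt h)$ |
| Broadcast | $\Omega(\log h)$, using [10] | $O(\log h)$ |

For multicast we prove the upper bound $O(\sqrt h\log^2k)$. The unicast example has at most $h$ nodes in total. Its gain is therefore polynomial in the size of the network, whereas without keys the gain is at most logarithmic.

Section II gives the model, and Section III states the capacity results. Section IV describes the online policy, and Section V analyzes it and proves the upper bounds. Section VI proves the lower bounds. Section VII concludes.

## II. System Model and Problem Formulation

### A. Network and Traffic Model

The network is an undirected graph $\mathcal G(V,E)$ with $n$ nodes and $m$ links. Link $e$ has key rate $\eta_e\ge0$ and classical capacity $\gamma_e\ge0$, shared by its two directions. It is a *key link* if $\eta_e>0$ and a *classical link* if $\gamma_e>0$. We write $\gamma(\partial S)$ for the total capacity of the links with exactly one endpoint in $S$. Throughout, $h\ge2$ is an upper bound on the number of surplus nodes.

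There is one session. Its source $s$ and its destinations are the *terminals*, and there are $k\ge2$ of them. Unicast is the case $k=2$ and broadcast is the case $k=n$. All nodes are trusted.

### B. Protocols and Secure Capacity

In a protocol of block length $N$, the endpoints of $e$ share a uniform key of $\lfloor N\eta_e\rfloor$ bits. The source holds a uniform message $M$ of $\lfloor NR\rfloor$ bits, and each node has finitely many private random bits. All of these are independent.

The nodes follow a fixed finite schedule of transmissions of fixed lengths. Each transmission crosses one link and is an arbitrary function of what its sender knows. At most $N\gamma_e$ bits cross $e$ in total. The eavesdropper sees all transmissions.

**Definition 1 (Secure Capacity).** A rate $R$ is achievable if there are protocols with $N\to\infty$ in which every destination recovers $M$ with probability tending to one, and the mutual information between $M$ and the transcript is $o(N)$. The *secure capacity* $C$ is the supremum of the achievable rates.

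All protocols constructed below have zero error and perfect secrecy. Rates may equally be counted in packets of any fixed length, with one key as long as one packet.

### C. Relay Policies

A *relay* from $u$ to $v$ is a pair $(P,T)$. Here $P$ is a simple $u$–$v$ path of key links, and $T$ is a tree of classical links that contains every node of $P$.

The relay moves a packet $M$ as follows. Each node of $P$ takes as its *value* the XOR of its keys on $P$, and $u$ also adds $M$. Other nodes have value zero. Root $T$ at $v$. Every other node of $T$ sends its parent the XOR of its value and its children's transmissions. Each key occurs in exactly two values, so $v$ recovers $M$.

If the keys along $P$ are $K_1,\dots,K_j$, the transcript is a function of
$$M\oplus K_1,\quad K_1\oplus K_2,\quad\dots,\quad K_{j-1}\oplus K_j,$$
which is independent of $M$. The relay uses one key on each link of $P$ and one transmission on each link of $T$.

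A *route* is a sequence of relays with distinct end nodes, each using fresh keys. Each relay starts at $s$ or at the end of an earlier relay, and every destination is the end of some relay.

**Definition 2 (Relay Capacity).** The *relay capacity* $C_{\rm rel}$ is the largest total rate that can be assigned to routes so that, on each link $e$, keys are used at rate at most $\eta_e$ and transmissions at rate at most $\gamma_e$.

The hop-by-hop routes of [1] are those in which every relay has $P=T$ equal to a single link. Writing $C_{\rm TQD}$ for their capacity, we have $C_{\rm TQD}\le C_{\rm rel}\le C$.

## III. Characterization of the Gap to the Secure Capacity

**Theorem 1 (Guarantee for relaying).** For a single session with $k$ terminals in an undirected network with at most $h$ surplus nodes, $C\le\alpha\,C_{\rm rel}$, where

1. $\alpha=O(\sqrt h\log^2k)$ in general, so that $\alpha=O(\sqrt h)$ for unicast;
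2. $\alpha=O(\log h)$ for broadcast.

**Theorem 2 (Unicast separation).** For every sufficiently large $h$, there is a unicast network with at most $h$ nodes, whose classical links form a tree, such that
$$C\ \ge\ \sqrt h\;2^{-O(\sqrt{\log h\log\log h})}\;C_{\rm rel}>0 .$$

**Theorem 3 (Broadcast separation).** For every sufficiently large $h$, there is a broadcast network with at most $h$ surplus nodes such that $C\ge\Omega(\log h)\,C_{\rm rel}>0$.

The examples have links on which one resource is zero, but this is inessential. Replacing each zero by $\epsilon$ does not decrease $C$, and it increases $C_{\rm rel}$ by at most $2m\epsilon$.

Theorem 1 uses only the following two properties of arbitrary protocols. They are proved in Appendix A.

**Lemma 1 (Converse).** If $S$ contains some but not all terminals, then
$$C\le\gamma(\partial S).\tag{1}$$
If $S\subseteq V$ is partitioned into sets $P_1,\dots,P_p$, each containing a terminal, then
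$$(p-1)\,C\le\gamma(\partial S)+\eta(P_1,\dots,P_p),\tag{2}$$
where the last term is the total key rate of the links joining two different parts.

## IV. Designing a Relay Policy

*A counterexample.* Take a triangle with source $s$, destination $t$ and third node $v$. Give $st$ the rates $(\gamma,\eta)=(\epsilon,1)$, and give $sv$ and $vt$ the rates $(1,\epsilon)$. Then $C_{\rm TQD}=2\epsilon$. A relay that encrypts with the key of $st$ and sends the ciphertext through $v$ has rate $1$. Hence no analogue of Theorem 1 holds for hop-by-hop policies.

### A. Route Selection

Put a price $a_e\ge0$ on each key link and a price $b_e\ge0$ on each classical link. The *cost* of a route is the total price of the keys and transmissions that it uses. The total value of the resources is
$$W=\sum_e(a_e\eta_e+b_e\gamma_e).$$
Our aim is to find a route of cost at most $\alpha W/C$.

Let $d$ be the shortest-path distance over classical links with lengths $b$. Let ${\rm mst}(B)$ be the length of a minimum spanning tree of a node set $B$ under $d$. For a key link $e$, put $\tilde a_e=a_e$ if $e$ is a surplus link, and $\tilde a_e=a_e+b_e$ otherwise. Then
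$$\sum_e\tilde a_e\eta_e\le W.\tag{3}$$

For $\Lambda>0$, let the *backbone* $B_\Lambda$ consist of $s$ and all nodes whose minimum classical cut to $s$ is at least $\Lambda$. There are at most $n$ distinct backbones. We use the following result of Goemans and Bertsimas [14]: if every cut separating two nodes of $B$ has capacity at least $\Lambda$, then ${\rm mst}(B)\le(2/\Lambda)\sum_eb_e\gamma_e$. In particular,
$${\rm mst}(B_\Lambda)\le2W/\Lambda.\tag{4}$$

For terminals $u,v$, let $c(u,v)$ be the minimum of
$${\rm mst}(B\cup\{u,v\})+\sum_{e\in P}\tilde a_e+\sum_{\substack{\text{surplus nodes }w\in P\\ w\notin B\cup\{u,v\}}}d(u,w).\tag{5}$$
The minimum is over both orders of the pair, over all simple $u$–$v$ key paths $P$, and over all $B$ that are backbones or empty. For each $B$ this is a shortest-path problem.

There is a relay between $u$ and $v$, in either direction, of cost at most $c(u,v)$. To see this, take the classical links paid for in (5): those realizing the spanning tree, the non-surplus links of $P$, and the shortest paths in the last sum. Deleting the surplus links splits $P$ into segments, each containing $u$ or a surplus node. So these classical links connect all nodes of $P$, and they contain a suitable tree $T$.

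The *selected route* is a minimum spanning tree of the terminals under $c$, directed away from $s$, with each edge replaced by its relay.

### B. The Virtual Queueing Process

For online operation we use the slotted model of [1]. In slot $\tau$, $A(\tau)$ packets arrive and link $e$ generates $K_e(\tau)$ keys. These counts are bounded and i.i.d. across slots, with means $\lambda$ and $\eta_e$. The capacities $\gamma_e$ are integers. As in [1], route assignments reach the nodes at no cost.

We keep the two virtual queues of TQD, initially zero, but feed them separately. Each packet also creates physical *tasks*: one reservation for each key in its route and one task for each transmission. A reservation has no prerequisites. The prerequisites of a transmission are the reservations and transmissions needed to compute it. A task is *ready* if its prerequisites were completed in earlier slots. Its *depth* is the number of tasks in the longest prerequisite chain ending with it.

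**Algorithm 1: Relay-TQD at slot $\tau$**

1. **(Prices)** Set $a_e=\tilde X_e(\tau)$ and $b_e=\tilde Y_e(\tau)$.
2. **(Route)** Assign the selected route to all new packets. Suppose it uses $x_e(\tau)$ keys and $y_e(\tau)$ transmissions on link $e$.
3. **(Service)** Each link completes up to $K_e(\tau)$ reservations and up to $\gamma_e$ ready transmissions, in order of increasing depth.
4. **(Update)** Set
$$\tilde X_e(\tau+1)=\big(\tilde X_e(\tau)+A(\tau)x_e(\tau)-K_e(\tau)\big)^+,$$
$$\tilde Y_e(\tau+1)=\big(\tilde Y_e(\tau)+A(\tau)y_e(\tau)-\gamma_e\big)^+.$$

Route selection takes polynomial time. It needs the capacities $\gamma$ and the list of surplus links, but not the values of $\lambda$ or $\eta$. If that list is unknown, every key link may be treated as a surplus link, and the proofs below hold with $h=n$. Routes and schedules do not depend on packet contents or key values, so secrecy is perfect.

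## V. Analysis of the Policy and its Stability Properties

### A. Cost of the Selected Route

**Proposition 1.** If $C>0$, then for all prices the selected route costs at most $\alpha W/C$, with $\alpha$ as in Theorem 1.

We bound the length of the minimum spanning tree under $c$. This length is continuous in the prices, so we may assume that they are positive. We need the random clustering of Calinescu, Karloff and Rabani [13], summed over scales as in [15]. Appendix B gives its short proof.

**Lemma 2.** Let $Z$ be a set of at most $p$ nodes, where $p\ge1$. There are partitions $\mathcal S_r$ of $V$, for $r\ge0$, such that every cluster meeting $Z$ has $d$-diameter at most $2r$, and
$$\int_0^\infty\sum_{S\in\mathcal S_r}\gamma(\partial S)\,dr\le2(1+\ln p)W.$$

The main step is to find one cheap relay within any set of terminals.

**Lemma 3.** Let $p\ge2$ and $r=8(1+\ln p)W/(pC)$. Any $p$ terminals include two, $u$ and $v$, with $c(u,v)\le38\,r\sqrt h$.

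*Proof.* Call the $p$ terminals *marked*, and put $\Lambda=pC/\sqrt h$. If $\Lambda\le C$, let $B=B_\Lambda$, which contains all terminals by (1). Otherwise let $B=\emptyset$. Call a surplus node *light* if it is unmarked and outside $B$.

*Step 1: clusters.* Apply Lemma 2 to the marked terminals. At some radius at most $r$, the clusters satisfy
$$\sum_S\gamma(\partial S)\le pC/4.\tag{6}$$
Keep only the $j$ clusters that contain marked terminals. Each has diameter at most $2r$. If $j\ge2$, then (1) and (6) give $j\le p/4$. In all cases, $p-j\ge p/2$.

*Step 2: balls.* Let $\mathcal G'$ be the graph of key links that lie inside a kept cluster. Give link $e$ length $\tilde a_e$. Give node $w$ length $\nu(w)=2r$ if it is light, and $\nu(w)=0$ otherwise.

Suppose that every path of $\mathcal G'$ between distinct marked terminals has length at least $\ell$, where $\ell>4r$. Let $f_i(w)$ be the distance from marked terminal $i$ to $w$, including $\nu(w)$. For $\rho\in[0,\ell/4]$, define
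$$P_i=\{w:f_i(w)\le\rho\},\qquad U_i=\{w:f_i(w)-\nu(w)\le\rho<f_i(w)\}.$$
Let $D_i$ be the set of links of $\mathcal G'$ from $P_i$ to nodes outside $P_i\cup U_i$.

The sets $\{w:f_i(w)-\nu(w)\le\ell/4\}$ are pairwise disjoint, because a common node would give a path of length at most $\ell/2+2r<\ell$. Hence a light node lies in $U_i$ for at most one $i$, and for a set of radii of measure at most $2r$.

Similarly, a link $e$ can lie in $D_i$, with endpoint $w\in P_i$, only if $f_i(w)\le\rho<f_i(w)+\tilde a_e$. Each of its two endpoints plays this role for at most one $i$. Averaging over $\rho$ and using (3), we find a radius at which
$$\Gamma:=\sum_i\big(\eta(D_i)+\Lambda|U_i|\big)\le\frac8\ell\,(W+rh\Lambda).\tag{7}$$

*Step 3: applying the converse.* We claim that
$$(p-j)\,C\le pC/4+\Gamma.\tag{8}$$

Suppose first that $\Lambda\le C$. Each $w\in\bigcup_iU_i$ is outside $B_\Lambda$, so it lies in a set $Y_w\not\ni s$ with $\gamma(\partial Y_w)<\Lambda$. By (1), this set contains no terminal. The union $Y$ of these sets satisfies $\gamma(\partial Y)\le\Lambda\sum_i|U_i|$.

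In each kept cluster $S$, partition $S\setminus Y$ into the sets $P_i\setminus Y$ with $i\in S$, adding all leftover nodes to one part. A key link between two parts leaves some part $P_i\setminus Y$ that was not enlarged. Its other endpoint is outside $P_i$, and is outside $U_i$ because $U_i\subseteq Y$. So the link lies in $D_i$. Also,
$$\sum_S\gamma(\partial(S\setminus Y))\le\sum_S\gamma(\partial S)+\gamma(\partial Y).$$
Summing (2) over the kept clusters and using (6) gives (8).

Suppose now that $\Lambda>C$. In each kept cluster, retain only the balls $P_i$ with $U_i=\emptyset$, and add the rest of the cluster to one of them. Again every key link between two parts lies in some $D_i$. Apply (2) to each cluster that retains a ball. At most $\sum_i|U_i|$ balls were dropped, so
$$\Big(p-j-\sum_i|U_i|\Big)C\le pC/4+\sum_i\eta(D_i).$$
Since $C<\Lambda$, this implies (8).

*Step 4: conclusion.* By (7), (8) and $p-j\ge p/2$,
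$$\ell\le32\Big(\frac W{pC}+r\sqrt h\Big)\le36\,r\sqrt h.$$
Therefore $\mathcal G'$ has a path $P$ of length at most $36r\sqrt h$ between two marked terminals $u,v$. We may assume that it contains no other marked terminal.

All nodes of $P$ are within $d$-distance $2r$ of $u$. So the last two terms of (5) sum to at most the length of $P$. If $\Lambda\le C$, the first term is at most $2W/\Lambda\le r\sqrt h$ by (4). Otherwise it equals $d(u,v)\le2r$. ∎

*Proof of Proposition 1.* For the general bound, start with all $k$ terminals. Repeatedly record the pair given by Lemma 3 and discard one of its members. The recorded pairs form a spanning tree of the terminals, of length at most
$$304\sqrt h\,\frac WC\sum_{p=2}^k\frac{1+\ln p}{p}=O(\sqrt h\log^2k)\,\frac WC .$$

For broadcast, apply Lemma 2 to the surplus nodes. Let $\mathcal G_r$ be the graph on $V$ formed by the key links that lie inside a cluster of $\mathcal S_r$ and have $\tilde a_e\le r$. Let $\kappa(r)$ be its number of components.

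Every link $e=uv$ of $\mathcal G_r$ satisfies $c(u,v)\le d(u,v)+\tilde a_e\le3r$. Indeed, $d(u,v)\le2r$ for a surplus link, and $d(u,v)\le b_e\le r$ otherwise. By Kruskal's algorithm, the minimum spanning tree under $c$ therefore has length at most $3\int_0^\infty(\kappa(r)-1)\,dr$.

Now every node is a terminal. Apply (2) to each cluster, partitioned into its components in $\mathcal G_r$. If there are several clusters, also apply (1) to each. Adding these inequalities gives
$$(\kappa(r)-1)\,C\le2\sum_{S\in\mathcal S_r}\gamma(\partial S)+\sum_{e:\,\tilde a_e>r}\eta_e .$$
By Lemma 2 and (3), the right side integrates to at most $(5+4\ln h)W$. So we may take $\alpha=15+12\ln h$. ∎

*Proof of Theorem 1.* We may assume $C>0$. By linear programming duality, there are prices with $W=C_{\rm rel}$ under which every route costs at least $1$. Proposition 1 then gives $1\le\alpha C_{\rm rel}/C$. ∎

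### B. Stability of the Virtual and Physical Queues

**Theorem 4.** In the slotted model of Section IV-B, let $0<\lambda\le C/\alpha$, with $\alpha$ as in Proposition 1. Then Relay-TQD delivers packets to all destinations at rate $\lambda$, almost surely.

*Proof.* We begin with the virtual queues. Let $L(\tau)=\sum_e\big(\tilde X_e(\tau)^2+\tilde Y_e(\tau)^2\big)$, and let $W(\tau)$ be the value of $W$ at the current prices. Squaring the updates and applying Proposition 1 gives, for a constant $L_0$,
$$\mathbb E[L(\tau+1)-L(\tau)\mid\text{past}]\le L_0+2\lambda\,\frac{\alpha W(\tau)}C-2W(\tau)\le L_0 .$$
Thus $\mathbb EL(\tau)\le L_0\tau$, and so $\Pr[\sqrt{L(i^2)}>\epsilon i^2]\le L_0/(\epsilon i)^2$ for every $\epsilon>0$. The queues have bounded increments. Hence the Borel–Cantelli lemma shows that the largest virtual backlog up to time $\tau+1$, denoted $Q^*(\tau)$, is $o(\tau)$ almost surely.

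For the physical queues we adapt the Nearest-to-Origin argument of Gamarnik [16]. A packet has at most $J=2n^2$ tasks. There are at most $2m$ servers, namely the key source and the classical channel of each link. Let $N_j(\tau)$ be the largest number of unfinished tasks of depth at most $j$ at the end of any slot up to $\tau$. Then $N_0=0$.

Fix a server and a slot $\tau'\le\tau$. Let $\tau_0\le\tau'$ be the last slot in which the server left no ready task of depth at most $j$ waiting, or the empty initial state if there is none. Each of its tasks of depth at most $j$ that is unfinished after $\tau_0$ was not ready in that slot. So the packet of that task either arrived in slot $\tau_0$, or had an unfinished task of depth at most $j-1$ after slot $\tau_0-1$. There are at most $J(N_{j-1}(\tau)+A_{\max})$ such tasks, where $A_{\max}$ bounds the arrivals per slot.

During $(\tau_0,\tau']$, all of the server's capacity goes to tasks of depth at most $j$. By the virtual queue recursion, the new tasks assigned to it in this interval exceed that capacity by at most $Q^*(\tau)$. Hence
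$$N_j(\tau)\le2m\big(J(N_{j-1}(\tau)+A_{\max})+Q^*(\tau)\big).$$
By induction, $N_J(\tau)=o(\tau)$. So only $o(\tau)$ packets are undelivered at time $\tau$, and the strong law of large numbers completes the proof. ∎

## VI. Networks in which Coding Beats Relaying

### A. Unicast

In our construction, every node that XORs keys carries a label, and all nodes with the same label share one unit-capacity link to the destination. Every key path meets many labels, so a relay spends many of these links on one packet. A coded protocol spends each of them once on a whole batch of packets.

*The code.* Let $q\ge4$ be a power of two, let $g\ge3$, and put $Q=q^g$. The number of monomials in $g$ variables of total degree at most $q-2$ is
$$R=\binom{q-2+g}{g}\ge Q/g^g .$$
For $x\in\mathbb F_q^g$, let $u_x\in\mathbb F_q^R$ list the values of these monomials at $x$. The monomials are linearly independent as functions, so the vectors $u_x$ span $\mathbb F_q^R$.

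A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence, for every affine line $\ell$ through $x$,
$$u_x=\sum_{y\in\ell\setminus\{x\}}u_y .\tag{9}$$
This is the usual local correction rule of the Reed–Muller code.

*The network.* Put $L=2Q$. Besides the source $s$ and the destination $t$, there are *sum nodes* $(i,x)$ for $0\le i\le L$ and *copy nodes* $[i,x]$ for $0\le i<L$, where $x\in\mathbb F_q^g$. The *label* of $(i,x)$ is $x$. Each copy node $[i,x]$ is assigned a line $\ell(i,x)$ through $x$.

The key links have rate $1$. They join

- $s$ to each $(0,x)$, and each $(L,x)$ to $t$;
- $(i,x)$ to $[i,x]$;
- $[i,x]$ to $(i+1,y)$ for each $y\in\ell(i,x)\setminus\{x\}$.

The classical links form a tree, consisting of

- the path $(0,x),(1,x),\dots,(L,x),t$ for each $x$, with unit capacities;
- a link of capacity $q-1$ from each copy node to $t$;
- a link of capacity $R$ from $s$ to $t$.

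All other rates are zero. There are $4Q^2+Q+2\le5Q^2$ nodes.

**Lemma 4.** For every choice of lines, $C\ge R$.

*Proof.* We use one key symbol $K_e\in\mathbb F_q$ per key link to send a message $M\in\mathbb F_q^R$. Exactly one endpoint of each key link $e$ is a sum node. Let $x(e)$ be its label. For each node $w$ that is not a sum node, put
$$\sigma_w=\sum_{e\ni w}K_e\,u_{x(e)}.$$
The transmissions are as follows, and they respect all capacities.

1. The source sends $M+\sigma_s$ to $t$.
2. Each sum node adds all of its keys to the symbol received from its predecessor on the classical path, if any, and forwards the result. Thus $t$ receives $z_x=\sum_{e:\,x(e)=x}K_e$ for every $x$.
3. The copy node $[i,x]$ shares a key $K$ with $(i,x)$ and a key $K_y$ with each neighbor $(i+1,y)$. It sends the $q-1$ symbols $K+K_y$ to $t$.

*Decoding.* By (9), the symbols from a copy node $w=[i,x]$ determine
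$$\sum_y(K+K_y)u_y=Ku_x+\sum_yK_yu_y=\sigma_w .$$
The destination also knows $\sigma_t$. Each key appears in exactly one $\sigma_w$, so
$$\sum_w\sigma_w=\sum_xz_xu_x .$$
The destination can therefore compute $\sigma_s$, and then $M$.

*Secrecy.* Fix $\Delta\in\mathbb F_q^R$ and write $\Delta=\sum_xf_xu_x$. Direct the key links from $s$ towards $t$, in the order listed above, and assign them shifts layer by layer:

- The link from $s$ to $(0,x)$ gets the shift $f_x$.
- The unique outgoing link of a sum node gets the sum of the shifts on its incoming links.
- Each outgoing link of a copy node gets the shift on its unique incoming link.

Add these shifts to the keys, and add $\Delta$ to $M$. Since the characteristic is two, no transmission changes. The shifted keys are still uniform, so the transcript has the same distribution for $M$ as for $M+\Delta$. As $\Delta$ was arbitrary, secrecy is perfect. ∎

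**Lemma 5.** The lines can be chosen so that every $s$–$t$ key path visits more than $\theta=q^{g-2}/2$ distinct labels.

*Proof.* Choose each $\ell(i,x)$ independently and uniformly from the $D=(Q-1)/(q-1)\ge q^{g-1}$ lines through $x$. Fix a set $\mathcal A$ of $\theta$ labels.

The interior of a simple $s$–$t$ key path consists of *moves*, each going from a sum node through a copy node to another sum node. A move changes the layer by at most one. So the path makes at least $L$ moves, starting in layer $0$ and using distinct copy nodes.

From $(i,x)$, a move to a sum node with label $y\in\mathcal A$ is of one of three kinds:

- through $[i,x]$ to $(i+1,y)$;
- through $[i-1,y]$ to $(i-1,y)$;
- through $[i-1,z]$ to $(i,y)$, where $z$ is one of the other $q-2$ points on the line through $x$ and $y$.

In each case $y\ne x$, and the move exists only if its copy node chose the line through $x$ and $y$. Thus there are at most $q\theta$ candidate moves, each present with probability $1/D$.

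Distinct copy nodes choose independently. Counting the first $L$ moves, the probability that some $s$–$t$ path uses only labels in $\mathcal A$ is at most
$$\theta\,(q\theta/D)^L\le\theta\,2^{-2Q}.$$
There are at most $2^Q$ sets $\mathcal A$, and $\theta\,2^{-Q}<1$. The union bound completes the proof. ∎

*Proof of Theorem 2.* Choose the lines as in Lemma 5. The key links of any route contain an $s$–$t$ path, and the classical links of the route connect every node of that path to $t$. So the route uses more than $\theta$ of the $Q$ unit-capacity links joining the nodes $(L,x)$ to $t$. Hence $C_{\rm rel}\le Q/\theta=2q^2$. By Lemma 4 and Theorem 1, $C_{\rm rel}>0$ and
$$\frac C{C_{\rm rel}}\ge\frac{Q}{2q^2g^g}.$$
Given $h$, take $g=\lceil\sqrt{\log h/\log\log h}\,\rceil$, and let $q$ be the largest power of two with $5q^{2g}\le h$. Then $Q\ge2^{-g}\sqrt{h/5}$. Both $\log q$ and $g\log g$ are $O(\sqrt{\log h\log\log h})$, which proves the theorem. ∎

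### B. Broadcast

We use Theorem 2.1 of Cao [10]. It states that, for every sufficiently large $j$, there is a connected undirected graph with unit capacities and $j$ pairs $(s_i,t_i)$ of distinct terminals such that

- zero-error network codes achieve common rates arbitrarily close to $1$;
- the maximum concurrent flow is $O(1/\log j)$.

*Proof of Theorem 3.* Take this graph with $j=\lfloor h/2\rfloor$, and give each edge the rates $(\gamma,\eta)=(2,1)$. For each $i$, add a node $t_i'$. Join it to $t_i$ with rates $(1,0)$ and to $s_i$ with rates $(0,1)$. The surplus nodes are the $s_i$ and the $t_i'$. Let any original node be the source.

First send $M$ hop by hop along a spanning tree of the original graph, using one unit of capacity per edge. Each $s_i$ then encrypts $M$ with the key it shares with $t_i'$. Cao's code carries these ciphertexts to the nodes $t_i$ on the remaining unit of capacity, and each $t_i$ forwards its ciphertext to $t_i'$. The transcript is a function of one-time-pad ciphertexts under independent keys. Hence $C\ge1$.

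On the other hand, a route contains a separate relay ending at each $t_i'$. Its key path must pass through $s_i$, so its classical tree contains an $s_i$–$t_i$ path in the original graph. A packing of routes therefore gives a concurrent flow of the same rate under capacities $2$. Hence $C_{\rm rel}=O(1/\log h)$, and $C_{\rm rel}>0$ by Theorem 1. ∎

*Discussion.* Theorem 2 does not depend on our particular definition of a relay. Consider any zero-error, perfectly secret unicast scheme that handles one packet at a time and is charged a whole unit for each resource it touches. Apply Lemma 1 to the network formed by those resources. By (1), the classical component $S$ of the source contains the destination. By (2), the two are joined by a key path inside $S$. So the scheme consumes at least the resources of some relay, and the gain in Theorem 2 holds against all such schemes.

## VII. Conclusion

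For a single session in an undirected QKD network, separate routing of keys and transmissions comes within a logarithmic factor of the secure broadcast capacity. For unicast, its worst-case loss is $h^{1/2-o(1)}$. The guarantees are attained online with the same two families of virtual queues as TQD.

We have bounded the secure capacity rather than computed it. It remains open whether the worst unicast gap is exactly of order $\sqrt h$, and whether the factor $\log^2k$ for multicast is needed. Directed links and concurrent sessions are also left open.

## Appendix

### A. Proof of Lemma 1

Fix an achievable rate $R$.

For (1), we may assume $s\notin S$ by taking complements. The initial data of the nodes in $S$ are independent of $M$. Everything these nodes later know is a function of those data and of at most $N\gamma(\partial S)$ incoming bits. Fano's inequality gives $R\le\gamma(\partial S)$.

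For (2), let $Z_i$ be the initial data of the nodes in $P_i$, and put $Z=(Z_1,\dots,Z_p)$. Let $F=(F_1,F_2,\dots)$ list, in time order, the transmissions received by nodes of $S$. Write $F^j$ for the first $j$ of them. Following [6], we track
$$\Phi_j=\sum_iH(Z_i\mid F^j)-H(Z\mid F^j).$$
Initially the parts share only the keys between them, so $\Phi_0\le N\eta(P_1,\dots,P_p)$. The increments are
$$\Phi_j-\Phi_{j-1}=I(Z;F_j\mid F^{j-1})-\sum_iI(Z_i;F_j\mid F^{j-1}).$$
If the sender of $F_j$ lies in $P_i$, then $F_j$ is a function of $(Z_i,F^{j-1})$. The $i$th subtracted term then equals $H(F_j\mid F^{j-1})$, so the increment is at most zero. If the sender lies outside $S$, the increment is at most the length of $F_j$. Therefore the final value satisfies
$$\Phi\le N\big(\eta(P_1,\dots,P_p)+\gamma(\partial S)\big).$$

Each part contains a terminal, so $H(M\mid Z_i,F)=o(N)$ by Fano's inequality. Consequently,
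$$H(Z_i\mid F)\ge H(M\mid F)+H(Z_i\mid M,F)-o(N),$$
while
$$H(Z\mid F)\le H(M\mid F)+\sum_iH(Z_i\mid M,F).$$
Thus $\Phi\ge(p-1)H(M\mid F)-o(N)$. By secrecy, $H(M\mid F)=NR-o(N)$. Dividing by $N$, letting $N\to\infty$ and then $R\to C$ proves (2). ∎

### B. Proof of Lemma 2

Order $Z$ uniformly at random. For each $r$, assign every node to the first member of $Z$ within distance $r$ of it. Nodes assigned to the same member form a cluster, and the unassigned nodes form one more cluster. Every member of $Z$ is assigned, so the diameter bound holds.

Fix a classical link $e=uv$, and list $Z$ as $z_1,z_2,\dots$ by increasing distance from $\{u,v\}$. Suppose that $e$ joins two different clusters at radius $r$. Let $z_j$ be the first member, in the random order, within distance $r$ of $\{u,v\}$.

Then $z_j$ is within distance $r$ of exactly one endpoint. This confines $r$ to an interval of length at most $b_e$ that does not depend on the order. Moreover, $z_j$ precedes $z_1,\dots,z_{j-1}$ in the random order, which has probability $1/j$.

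Hence the expected measure of the set of radii at which $e$ is cut is at most $b_e\sum_{j\le p}1/j\le b_e(1+\ln p)$. A cut link contributes $2\gamma_e$ to $\sum_S\gamma(\partial S)$. Summing over $e$ proves the bound in expectation, and therefore for some order. ∎
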